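# On the Optimality of Time Division for Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the discrete memoryless broadcast channels, with any number of receivers, on which time division is optimal for private messages under output feedback. We assume that each receiver has positive capacity, attained by an input distribution of full support. Under this assumption it suffices to test pairs of receivers when there is no feedback, whereas with feedback even testing all proper subsets is not enough. For two receivers of equal capacity, under a further nondegeneracy assumption, we also give a single-letter necessary and sufficient condition for arbitrary noisy feedback.

## 1 Introduction

A discrete memoryless broadcast channel $p(y_1,\dots,y_K|x)$ connects one sender to $K$ receivers, each of which wants a private message. With *output feedback*, the sender learns all outputs of one channel use before choosing the next input. The capacity region then depends on the joint law of the outputs, and not only on the marginal channels.

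Let $C_k=\max_{p_X}I(X;Y_k)$. Serving the receivers one at a time achieves

$$\mathcal R_{\rm TD}=\Big\{(R_1,\dots,R_K):\ \sum_k \frac{R_k}{C_k}\le 1,\ R_k\ge0\Big\}.$$

We say that *time division is optimal* if this is the whole capacity region.

Call the channel *regular* if every $C_k$ is positive and is attained by an input distribution of full support. For instance, every binary-input channel with positive capacities is regular. Beigi [1, Theorem 4] proved the following for regular channels with two receivers and no feedback. If $C_1>C_2$, time division is optimal if and only if

$$\frac{I(X;Y_1)}{C_1}\le \frac{I(X;Y_2)}{C_2},\qquad\forall p_X. \tag{1}$$

(This case is misprinted there as $C_1<C_2$.) If $C_1=C_2$, it is optimal if and only if one receiver is *more capable* than the other, that is, (1) holds for one of the two orderings.

We ask when time division remains optimal in the presence of feedback.

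**Theorem 1** (Informal). *On a regular channel with output feedback and $C_1\ge\dots\ge C_K$, time division is optimal if and only if $I(X;Y_k)/C_k$ is nondecreasing in $k$ for every $p_X$, and no receiver $k$ learns anything more about $X$ from the pooled outputs of receivers $k+1,\dots,K$.*

For two receivers the criterion is (1) together with physical degradedness, and it is the same if only one of them provides feedback. For more receivers the pooling is essential. For every $K\geq 2$ we exhibit a channel on which feedback beats time division, although it is useless for every set of $K-1$ receivers. Without feedback, in contrast, time division is optimal on a regular channel as soon as it is optimal for every pair (Corollary 7).

We also treat two receivers when the sender observes an arbitrary noisy feedback signal. Theorem 6 gives a single-letter strengthening of (1) that is sufficient for optimality. On regular channels with $C_1=C_2$ it is also necessary, up to exchanging the receivers and under a nondegeneracy assumption. For noisy feedback with $C_1>C_2$ we prove only sufficiency.

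El Gamal [2] showed that feedback is useless on physically degraded channels. Examples where it helps were given by Dueck [3], Ozarow and Leung [4], and Kramer [5], and general inner bounds appear in [6, 7]. The closest work is that of Wu and Wigger [8], who obtain gains on a large class of two-receiver channels in which one receiver is strictly stronger. For $K=2$, $C_1>C_2$ and feedback from the weaker receiver, the necessity of physical degradedness already follows from their forwarding idea, which we use below. Receivers of equal capacity, and dependence that appears only among three or more outputs, need other schemes. For the two-receiver Gaussian channel with independent noises, Ravi, Pillai, Prabhakaran and Wigger [9] determined exactly when passive noisy feedback helps.

We begin with the coding schemes used in the necessity proofs.

## 2 Three coding schemes

Our notation follows [11]. Alphabets are finite, output letters that never occur are deleted, and $\bar\theta=1-\theta$. When there are two receivers we call their outputs $Y,Z$, and subscripts on these refer to time. A Markov chain such as $X-Y-Z$ holds for every input distribution once it holds for one of full support, so we regard it as a property of the channel.

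In the first scheme the sender passes part of one receiver's output to the other receiver at no cost. As in posterior matching [10], the inputs meant for the first receiver are independent of its past outputs.

**Proposition 2.** *Let $p(y,z|x)$ be regular, with no assumed order between $C_1$ and $C_2$. If neither $X-Y-Z$ nor $X-Z-Y$ holds, then time division is not optimal, even when only $Y$ is fed back.*

*Proof.* Let $r_X$ and $s_X$ be capacity achieving distributions of full support for $Y$ and $Z$ respectively. We choose three functions.

* Under $r_X$, since $X-Y-Z$ fails, there is a function $\psi$ such that
$$g(X,Y)=\mathbb E[\psi(Z)|X,Y]-\mathbb E[\psi(Z)|Y]$$
is not zero. Then $\mathbb E[g|Y]=0$ and $\mathbb E[g\,\psi(Z)]=\mathbb E[g^2]>0$. Hence $\hat g(z)=\mathbb E[g|Z=z]$ is not identically zero.
* Under $r_X$, since $C_2>0$, there is $h(X)$ of mean zero such that $\hat h(z)=\mathbb E[h|Z=z]$ is not identically zero.
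* Under $s_X$, since $X-Z-Y$ fails, there is $k(Y)$ such that $\hat k(X,Z)=\mathbb E[k|X,Z]$ is not a function of $Z$ alone.

Use the channel three times, with inputs $X,X',X''$. Let $X\sim s_X$ and $X'\sim r_X$ be independent. Draw $X''$ from

$$r_X(x'')\big(1+\epsilon\,k(Y)\,g(X',Y')\,h(x'')\big),$$

which is a distribution for small $\epsilon>0$. To implement this, draw in advance an independent table containing one sample of $X''$ for each value of $(Y,X',Y')$. Let $U$ consist of this table and $X'$, and let $V=X$. Then $U$ and $V$ are independent.

Since $\mathbb E[g(X',Y')|Y,Y']=0$, the input $X''$ has law $r_X$ and is independent of $(Y,Y')$. So $Y,Y',Y''$ are independent. Moreover $U$ is independent of $Y$, it determines $X'$, and together with $(Y,Y')$ it determines $X''$. Therefore

$$I(U;Y,Y',Y'')=H(Y')+H(Y'')-H(Y'|X')-H(Y''|X'')=2C_1.$$

For the second receiver,

$$p(z',z''|x,z)=r_Z(z')\,r_Z(z'')\big(1+\epsilon\,\hat k(x,z)\,\hat g(z')\,\hat h(z'')\big).$$

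This depends on $x$, so

$$I(V;Z,Z',Z'')=C_2+I(X;Z',Z''|Z)>C_2.$$

Independent random codebooks for $U$ and $V$, over blocks of three uses, thus achieve $R_1=2C_1/3$ and some $R_2>C_2/3$. ∎

The second scheme sends data and then a common update. For two receivers it is a simple form of the Shayevitz–Wigger scheme [6].

**Proposition 3.** *Consider a channel $p(y_1,\dots,y_m,f|x)$ whose output $F$ is fed back, and on which a common message can be sent at every rate below $C>0$. Let $U=(U_1,\dots,U_m)$ have independent components given $Q$, let $X$ be a function of $(Q,U)$, and let $W$ be drawn from some $p(w|q,u,f)$. If*

$$\sum_j I(U_j;Y_j,W|Q)>C+\max_j I(W;U,F|Y_j,Q), \tag{2}$$

*then the sum capacity exceeds $C$.*

*Proof.* Denote the maximum in (2) by $B$. Draw a sequence $Q^n$ known to all parties and, given $Q^n$, independent random codebooks for the $U_j$. Transmit for $n$ uses. Averaged over the codebooks, the sequence $(Q,U,F,Y_1,\dots,Y_m)^n$ is i.i.d.

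Apply Wyner–Ziv coding [11, Chapter 11] to the source $(Q,U,F)^n$, with bin rate slightly above $B$, and send the bin index as a common message. With high probability every receiver $j$ recovers the selected sequence $W^n$, and this sequence is jointly typical with $(Q^n,U_j^n,Y_j^n)$.

Given $Q^n$, the untransmitted codewords are independent of $(Y_j^n,W^n)$. By the packing lemma, receiver $j$ can decode at any rate below $I(U_j;Y_j,W|Q)$ per use of the first phase. The total duration is arbitrarily close to $n(1+B/C)$, so (2) gives a sum rate above $C$. ∎

The third scheme exploits information that may be visible only when all outputs are pooled.

**Proposition 4.** *Let $T$ be a random variable that is a function of each of $Y_1,\dots,Y_m$ separately. Suppose that under some input distribution $p^*$ of full support,*

$$0<C:=I(X;T)<I(X;Y_1,\dots,Y_m).$$

*Then the sum capacity with output feedback exceeds $C$.*

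*Proof.* Write $\mathbf Y=(Y_1,\dots,Y_m)$. Since $I(X;\mathbf Y|T)>0$, there is $t_0$ such that the laws $p(\mathbf y|x,t_0)$ are not all equal as $x$ ranges over $\mathcal X_0=\{x:p(t_0|x)>0\}$. Thus

$$\sum_{\mathbf y}\max_{x\in\mathcal X_0}p(\mathbf y|x,t_0)>1. \tag{3}$$

Identify each output alphabet with a cyclic group, and let $\Gamma$ be their product. For $\mathbf a\in\Gamma$, let $\phi(\mathbf a)\in\mathcal X_0$ maximize $p(\mathbf Y=-\mathbf a\,|\,x,t_0)$ over $x$.

Let $\mathbf A=(A_1,\dots,A_m)$ be uniform on $\Gamma$. Independently, for a small $\epsilon>0$, let $A_0\in\mathcal X\cup\{*\}$ satisfy

$$\Pr(A_0=*)=\epsilon,\qquad \Pr(A_0=x)=p^*(x)-\epsilon\Pr(\phi(\mathbf A)=x).$$

Send $X=\phi(\mathbf A)$ if $A_0=*$, and $X=A_0$ otherwise. Put $U_1=(A_0,A_1)$ and $U_j=A_j$ for $j>1$. Then $X\sim p^*$ and $I(U;T)=C$.

After seeing the feedback, the sender draws a bit $J$. If $A_0=*$ and $T=t_0$, then $J=1$ with probability $\gamma/p(t_0|X)$, where $\gamma=\min_{x\in\mathcal X_0}p(t_0|x)$. In all other cases $J=0$. This choice cancels the likelihood of $t_0$, so $\mathbf A$ is uniform given $J=1$. On the other hand, (3) gives

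$$\Pr(\mathbf A+\mathbf Y=0\,|\,J=1)=\frac1{|\Gamma|}\sum_{\mathbf a}p(-\mathbf a\,|\,\phi(\mathbf a),t_0)>\frac1{|\Gamma|}.$$

Hence

$$H(\mathbf A+\mathbf Y\,|\,J=1)<\log|\Gamma|=H(U\,|\,T,J=1). \tag{4}$$

Set $W=(0,U)$ if $J=0$, and $W=(1,\mathbf A+\mathbf Y)$ if $J=1$. In both cases $(W,Y_j)$ determines $U_j$, so $\sum_jI(U_j;Y_j,W)=H(U)$. Since $T$ is a function of $Y_j$, and $J$ is drawn using only $(U,T)$,

$$\begin{aligned}
I(W;U,\mathbf Y|Y_j)&\le I(W;U,\mathbf Y|T)\\
&=I(J;U|T)+H(W|T,J)\\
&<I(J;U|T)+H(U|T,J)\\
&=H(U)-C,
\end{aligned}$$

where the strict inequality is (4). A common message can be sent through $T$ at any rate below $C$. So Proposition 3 applies with $F=\mathbf Y$ and constant $Q$. ∎

## 3 Proof of the main result

We can now state Theorem 1 precisely.

**Theorem 5.** *Let $p(y_1,\dots,y_K|x)$ be regular, with $C_1\ge\dots\ge C_K$. Time division is optimal with output feedback if and only if*

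$$\frac{I(X;Y_1)}{C_1}\le\dots\le\frac{I(X;Y_K)}{C_K},\qquad\forall p_X, \tag{5}$$

*and*

$$X-Y_k-(Y_{k+1},\dots,Y_K),\qquad k=1,\dots,K-1. \tag{6}$$

*For $K=2$ the same equivalence holds when only one output, either one, is fed back.*

$(\Rightarrow)$ Suppose that time division is optimal.

*Step 1: pairs.* Fix $j<k$ and give the other receivers rate zero. By Proposition 2, either $X-Y_j-Y_k$ or $X-Y_k-Y_j$ holds. In the second case, take an input of full support that achieves $C_j$. Then

$$I(X;Y_j,Y_k)=I(X;Y_k)\le C_k\le C_j=I(X;Y_j),$$

so the first chain holds too. Thus $X-Y_j-Y_k$ always holds.

If $C_j=C_k$, then by symmetry both chains hold, and $I(X;Y_j)=I(X;Y_k)$ for every $p_X$. If $C_j>C_k$, Beigi's theorem gives (1) for this pair, because time division is also optimal without feedback. This proves (5). It also completes the necessity proof for $K=2$, using feedback from just one receiver.

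From now on let $p^*$ have full support and achieve $C_1$. By (5) it achieves every $C_k$.

*Step 2: forwarding the weaker outputs.* Fix $k$ and put

$$C=C_k,\qquad \mathcal G=\{j:C_j=C\},\qquad \mathcal L=\{l:C_l<C\}.$$

Consider the enhanced channel with receivers $\mathcal G$, in which receiver $j$ observes $(Y_j,Y_{\mathcal L})$. We claim that every sum rate $R$ achievable on it with output feedback satisfies $R\le C$.

Run a code for the enhanced channel during $n$ uses of the original channel. Choose an integer $N$ such that $N(C-C_l)\ge\log|\mathcal Y_l|$ for all $l\in\mathcal L$. Following [8], spend $Nn$ further uses on each $l\in\mathcal L$, with a random codebook drawn from $p^*$. Its codewords are indexed by a pair: a message for receiver $l$ of rate $C_l-\delta$, and the output sequence $y_l^n$ of the first phase.

Receiver $l$ knows the second index, so it can decode its message. The total rate of the codebook is at most $C-\delta$, so every receiver in $\mathcal G$ can decode both indices. These receivers therefore learn $Y_{\mathcal L}^n$ and can decode the first phase. As $\delta\to0$ we achieve

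$$\sum_j\frac{R_j}{C_j}=\frac{R/C+N|\mathcal L|}{1+N|\mathcal L|}.$$

This is at most $1$, which proves the claim.

*Step 3: pooling.* Under $p^*$, let $T$ be the posterior distribution of $X$ given $Y_k$, so that $I(X;T)=C$. For $j\in\mathcal G$, the two chains of Step 1 give

$$p(\cdot\,|Y_j)=p(\cdot\,|Y_j,Y_k)=p(\cdot\,|Y_k)$$

almost surely. So $T$ is a function of each output of the enhanced channel. Proposition 4 and Step 2 now force

$$I(X;Y_{\mathcal G},Y_{\mathcal L})=C=I(X;Y_k).$$

Since $\{k,\dots,K\}\subseteq\mathcal G\cup\mathcal L$, we obtain (6).

$(\Leftarrow)$ We use the arguments of [2, 4]. Assume (5) and (6), and consider codes with messages $M_1,\dots,M_K$ and vanishing error. Put

$$\widetilde Y_k=(Y_k,\dots,Y_K),\qquad U_{k,i}=(M_k,\dots,M_K,\widetilde Y_k^{\,i-1}),$$

and let $U_{K+1,i}$ be constant. Then $U_{k,i}$ determines $U_{k+1,i}$, and it is independent of the outputs at time $i$ given $X_i$. Fano's inequality gives

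$$\begin{aligned}
nR_k-o(n)&\le I(M_k;\widetilde Y_k^n|M_{k+1},\dots,M_K)\\
&\le\sum_i I(U_{k,i};\widetilde Y_{k,i}|U_{k+1,i})\\
&=\sum_i\big[I(X_i;Y_{k,i}|U_{k+1,i})-I(X_i;Y_{k,i}|U_{k,i})\big],
\end{aligned}$$

where (6) lets us replace $\widetilde Y_k$ by $Y_k$ in the last line. Divide by $C_k$ and sum over $k$. Omitting the time index, each channel use contributes at most

$$\frac{I(X;Y_K)}{C_K}+\sum_{k=2}^K\Big[\frac{I(X;Y_{k-1}|U_k)}{C_{k-1}}-\frac{I(X;Y_k|U_k)}{C_k}\Big]\le1, \tag{7}$$

by (5). Hence $\sum_kR_k/C_k\le1$. ∎

## 4 Noisy feedback

Now let the channel be $p(y,z,f|x)$, where the sender observes only $F$. Thus $X_i$ is a function of the messages and $F^{i-1}$. For a joint law $p(x)p(y,z,f|x)p(w|x,f)$ define

$$\begin{aligned}
\Delta&=I(W;Z)-I(W;Y)-I(W;F|X,Y)\\
&=I(W;X|Y)-I(W;X,F|Z).
\end{aligned} \tag{8}$$

The two expressions agree because $W-(X,F)-(Y,Z)$ is a Markov chain. The feedback version of (1) is

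$$\frac{I(X;Y)+\Delta}{C_1}\le\frac{I(X;Z)}{C_2},\qquad\forall\, p_X,\ p_{W|XF}. \tag{9}$$

Call $p(y|x)$ *reduced* if no two output letters have proportional likelihoods $x\mapsto p(y|x)$.

**Theorem 6.**

*(a) If $C_1\ge C_2>0$ and (9) holds, then time division is optimal with feedback $F$.*

*(b) Suppose that the channel is regular and $C_1=C_2$. Suppose also that one of the two marginal channels is reduced, or that $I(X;Y)\ne I(X;Z)$ for some $p_X$. Then time division is optimal with feedback $F$ if and only if (9) holds, either as written or with $Y$ and $Z$ exchanged throughout.*

*Proof of (a).* We show that for any random variable $M$ and any inputs $X_i=X_i(M,F^{i-1})$,

$$\frac{I(M;Y^n)}{C_1}\le\frac1{C_2}\sum_iI(X_i;Z_i|Z^{i-1}). \tag{10}$$

Put $V_i=Z^{i-1}$ and $W_i=Y_{i+1}^n$. Given $(M,F^n)$, the outputs have law $\prod_ip(y_i,z_i|x_i,f_i)$. It follows that given $V_i$, the tuple $(X_i,Y_i,Z_i,F_i,W_i)$ has a law of the form required in (9).

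Telescoping $H(Z^{i-1},Y_i^n)$, as in the Csiszár sum identity [11], gives

$$H(Y^n)-H(Z^n)=\sum_i\big[H(Y_i|V_i,W_i)-H(Z_i|V_i,W_i)\big].$$

Since $H(Z^n)=\sum_iH(Z_i|V_i)$, we get

$$H(Y^n)=\sum_i\big[H(Y_i|V_i)+I(W_i;Z_i|V_i)-I(W_i;Y_i|V_i)\big]. \tag{11}$$

The product form above also shows that $Z^{i-1}$ is independent of $F_i$ given $(M,F^{i-1},Y^n)$. Hence

$$H(F_i|M,F^{i-1},Y^n)\le H(F_i|V_i,W_i,X_i,Y_i).$$

Now $H(Y^n,F^n|M)=\sum_iH(Y_i,F_i|X_i)$ and $H(F_i|X_i,Y_i)=H(F_i|V_i,X_i,Y_i)$. Therefore

$$\begin{aligned}
H(Y^n|M)&=H(Y^n,F^n|M)-H(F^n|M,Y^n)\\
&\ge\sum_i\big[H(Y_i|X_i)+I(W_i;F_i|V_i,X_i,Y_i)\big].
\end{aligned} \tag{12}$$

Subtracting (12) from (11), and applying (9) conditionally on $V_i$, proves (10).

For a code, apply (10) to $M_1$ conditionally on $M_2$. By Fano's inequality,

$$n\Big(\frac{R_1}{C_1}+\frac{R_2}{C_2}\Big)-o(n)\le\frac1{C_2}\sum_i\big[I(X_i;Z_i|M_2,Z^{i-1})+I(M_2,Z^{i-1};Z_i)\big]\le n.$$

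*Proof of (b).* Sufficiency follows from (a). Suppose that time division is optimal, and write $C=C_1=C_2$. By Beigi's theorem one receiver is more capable than the other. So some $p^*$ of full support achieves both capacities. Let $r_Y^*,s_Z^*$ be its output laws. By regularity [1, Proposition 3],

$$I(X;Y)+D(p_Y\|r_Y^*)=C=I(X;Z)+D(p_Z\|s_Z^*),\qquad\forall p_X. \tag{13}$$

Let $\Omega=\{(x,f):p(f|x)>0\}$. Extend any distribution $q$ on $\Omega$ by the kernel $p(y,z|x,f)$, and put

$$\begin{aligned}
d(q)&=D(q_Z\|s_Z^*)-D(q_Y\|r_Y^*), & \kappa(q)&=\mathbb E_q\,D(q_{F|X}\|p_{F|X}),\\
a(q)&=\mathbb E_q\,D(q_{F|XY}\|p_{F|XY}), & b(q)&=\mathbb E_q\,D(q_{F|XZ}\|p_{F|XZ}).
\end{aligned}$$

The chain rule gives $0\le a,b\le\kappa$. If $q^w$ is the law of $(X,F)$ given $W=w$, then by (13)

$$\mathbb E\big[d(q^W)-a(q^W)\big]=I(X;Y)+\Delta-I(X;Z).$$

So $d\le a$ implies (9), and likewise $-d\le b$ implies its mirror image. Suppose, for a contradiction, that neither of these two inequalities holds everywhere.

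Take any $q,q'$ for which

$$\alpha:=d(q)-a(q)>0,\qquad\beta:=-d(q')-b(q')>0.$$

We claim that

$$\alpha\beta\le a(q)\,b(q'). \tag{14}$$

We perturb as in [1]. With $X\sim p^*$, choose a binary $W$ that equals $1$ with small probability $\epsilon$, and such that $(X,F)\sim q$ given $W=1$. This is possible because $p^*(x)p(f|x)>0$ on $\Omega$. The law given $W=0$ is within $O(\epsilon)$ of $p^*(x)p(f|x)$, so its values of $d,a,b$ are $O(\epsilon^2)$. Define $W'$ from $q'$ in the same way.

Apply Proposition 3 with a binary $Q$ and $X\sim p^*$. With probability $\theta$, let $U_1=X$, let $U_2$ be constant, and use $W$ as the update. Otherwise let $U_2=X$, let $U_1$ be constant, and use $W'$. By (8), the left side of (2) minus its right side equals

$$\epsilon\min\big\{\bar\theta\beta-\theta a(q),\ \theta\alpha-\bar\theta b(q')\big\}+O(\epsilon^2).$$

If (14) fails, this is positive for suitable $\theta$ and $\epsilon$, so the sum capacity exceeds $C$. This proves (14).

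Fixing $q'$ and varying $q$ in (14) bounds $d$ by a constant multiple of $a$. Exchanging the roles bounds $-d$ by a constant multiple of $b$. So for some finite $c$,

$$|d(q)|\le c\,\kappa(q)\qquad\text{for every }q\text{ on }\Omega. \tag{15}$$

At $q=p_Xp_{F|X}$ we have $\kappa=0$, so (13) and (15) give $I(X;Y)=I(X;Z)$ for all $p_X$. By hypothesis, one of the marginal channels must then be reduced.

If $p_X$ has full support, then $p_Xp_{F|X}$ is an interior point of the simplex on $\Omega$, and $\kappa$ vanishes to second order there. By (15), both $d$ and its gradient along the simplex vanish there. The partial derivative of $d$ with respect to $q(x,f)$ is

$$\mathbb E\Big[\log\frac{p_Z(Z)}{s^*_Z(Z)}-\log\frac{p_Y(Y)}{r^*_Y(Y)}\ \Big|\ x,f\Big]. \tag{16}$$

So (16) is constant on $\Omega$. Its average is $d=0$, and hence it is zero.

Define linear forms on $\mathbb R^{\mathcal X}$ by

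$$\ell_y(v)=\frac{\sum_xv(x)p(y|x)}{r_Y^*(y)},\qquad \ell_z(v)=\frac{\sum_xv(x)p(z|x)}{s_Z^*(z)}.$$

They all equal $1$ at $p^*$. So we can choose $v$ with $\sum_xv(x)=0$ at which distinct forms take distinct values. Taking $p_X=p^*+tv$ in (16), we obtain for all small $t$

$$\mathbb E\big[\log(1+t\ell_Y(v))\,\big|\,x,f\big]=\mathbb E\big[\log(1+t\ell_Z(v))\,\big|\,x,f\big].$$

Comparing power series shows that $\ell_Y(v)$ and $\ell_Z(v)$ have the same conditional moments. Since they take finitely many values, the random forms $\ell_Y$ and $\ell_Z$ have the same law given each $(x,f)\in\Omega$.

If $p(z|x)$ is reduced, then $\ell_Z$ determines $Z$. Some fixed function of $Y$ then has the same law as $Z$ given each $(x,f)$. Data processing gives $d\le0\le a$ everywhere, a contradiction. If $p(y|x)$ is reduced, we similarly get $-d\le0\le b$, again a contradiction. ∎

Inequality (10) also settles the case of many receivers without feedback.

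**Corollary 7.** *On a regular $K$-receiver channel without feedback, time division is optimal if and only if it is optimal for every pair of receivers.*

*Proof.* Necessity is clear. Conversely, by Beigi's theorem we can order the receivers by decreasing capacity, breaking ties by increasing capability, so that (5) holds.

For constant $F$ we have $I(X;Y)+\Delta=I(X;Y|W)+I(W;Z)$. Thus (5) and $C_k\geq C_{k+1}$ give (9) for consecutive receivers. Then (10) with $M=X^n$ gives

$$\frac{I(X^n;Y_k^n)}{C_k}\le\frac{I(X^n;Y_{k+1}^n)}{C_{k+1}},\qquad\forall p_{X^n}.$$

With $U_k=(M_k,\dots,M_K)$, Fano's inequality gives

$$nR_k-o(n)\le I(X^n;Y_k^n|U_{k+1})-I(X^n;Y_k^n|U_k).$$

Summing as in (7) finishes the proof. ∎

## 5 Examples

**Feedback that helps only when every receiver is served.** This example is in the spirit of Dueck's [3]. Let $K\ge2$, let $X$ be a bit, and fix $0<e<1$. With probability $1-e$ all receivers see $X$. Otherwise receiver $j$ sees an erasure mark and a bit $S_j$, where $(S_1,\dots,S_K)$ is uniform subject to

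$$S_1\oplus\dots\oplus S_K=X.$$

Every capacity is $1-e$. Any $K-1$ of the bits $S_j$ are independent of $X$, so every proper subset of receivers satisfies (5) and (6). The whole set violates (6). In fact the capacity region with output feedback consists of the nonnegative rates with

$$\sum_jR_j\le1-e+e\min_jR_j. \tag{17}$$

For the converse, reveal $X$ to receiver $j$ and list that receiver first. The new channel satisfies (5) and (6), so Theorem 5 gives $R_j+\sum_{l\ne j}R_l/(1-e)\le1$. These $K$ inequalities are (17).

For achievability, take one data bit $A_j$ for each receiver and send $X=\bigoplus_jA_j$. If there is no erasure, follow it with the common bits $A_1,\dots,A_{K-1}$. If there is an erasure, follow it with the common bits $A_j\oplus S_j$ for $j<K$, whose sum is $A_K\oplus S_K$. In both cases every receiver obtains its bit, at an asymptotic cost of $1+(K-1)/(1-e)$ uses. Serve the rate $\rho=\min_jR_j$ in this way and the remainder by time division. The fraction of time needed is $(\sum_jR_j-e\rho)/(1-e)$, which proves (17).

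**Binary channels of equal capacity.** Under the hypotheses of Theorem 6(b), optimality of time division implies

$$\mathbb E\Big[\log\frac{p(Y|x)}{r_Y^*(Y)}\ \Big|\ x,f\Big]=\mathbb E\Big[\log\frac{p(Z|x)}{s_Z^*(Z)}\ \Big|\ x,f\Big],\qquad\forall(x,f)\in\Omega. \tag{18}$$

Indeed, the proof showed that $d\le a$ or $-d\le b$. Restrict to distributions $q$ concentrated on one input $x$. At $q_F=p_{F|x}$ we have $d=0$ by (13), while $a$ and $b$ vanish to second order. So the gradient of $d$ vanishes there, which gives (18) as in (16).

For two binary symmetric channels with the same crossover probability in $(0,1/2)$, condition (18) reads

$$\Pr(Y\ne x\,|\,x,f)=\Pr(Z\ne x\,|\,x,f).$$

This makes $d$ identically zero, so it is also sufficient.

For a binary symmetric channel and a binary erasure channel with the same capacity in $(0,1)$ and independent noises, let $F$ be the output of the symmetric channel observed through any channel of positive capacity. Then one side of (18) varies with $f$ and the other does not. So feedback enlarges the capacity region, however noisy it is. This is the equal-capacity case excluded in [8].

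**Regularity cannot be dropped from Theorem 5.** Take the channel of [1, Section 4] with $|\mathcal A|=|\mathcal B|\geq2$. An input in $\mathcal A$ is delivered to $Y$ while $Z$ is uniform on $\mathcal B$. An input in $\mathcal B$ is delivered to $Z$ while $Y$ is uniform on $\mathcal A$. Neither receiver is more capable than the other, so (5) fails in both orders. However, $H(Y,Z|X)=\log|\mathcal A|$, so $I(X;Y,Z)\le\log|\mathcal A|=C_1=C_2$. By the cut-set bound, time division is optimal with any feedback.
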